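\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\title{Exact Restricted Isometry Thresholds for $l_p$-minimization\\ at Every Sparsity, for $p$ Away from $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\gamma$ be the ratio of the largest to the smallest value of $\|Ax\|_2^2$ over $2t$-sparse unit vectors, where $A$ is a real matrix with $m>2t$ columns. For every $t\ge1$ and $0<p\le\max\{1/2,1-3/t\}$, we prove that $l_p$-minimization recovers all $t$-sparse vectors whenever
$$\gamma<1+\min_{j=1,\ldots,m-2t}\ \frac tj\Big[1+\Big(1+\frac jt\Big)^{2/p}\Big].$$
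Recovery can fail at equality, for every such $p$, $t$ and $m$. For fixed $t$ this threshold grows exponentially in $1/p$, whereas the known optimal threshold that is independent of $t$ grows linearly. When $\gamma\ge17t+1$, the exponents in $(0,1]$ for which $\gamma$ guarantees recovery are exactly those below $2\ln(1+1/t)/\ln((\gamma-1)/t-1)$. This determines how far an estimate of Wang, Yue and Peng can be improved. We also show that, for infinitely many $t$, an interval of exponents of length of order $1/t$ next to $p=1$ must be excluded from the first statement.
\end{abstract}
\textbf{keywords:} sparse recovery, $l_p$-minimization, null space constant, restricted condition number, sharp threshold

\section{INTRODUCTION}

A sparse vector is to be reconstructed from measurements $b=Ax$, where $A\in\R^{n\times m}$ and $n<m$. The direct model for this task is $l_0$-minimization,
\begin{equation}\label{P0}
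\min_{x\in\R^m}\|x\|_0\quad s.t.\quad Ax=b,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Since (\ref{P0}) is NP-hard \cite{Nat}, it is often replaced by $l_p$-minimization with $0<p\le1$,
\begin{equation}\label{Pp}
\min_{x\in\R^m}\|x\|_p^p=\sum_i|x_i|^p\quad s.t.\quad Ax=b .
\end{equation}
We say that (\ref{Pp}) \emph{recovers all $t$-sparse vectors} if every $x$ with $\|x\|_0\le t$ is the unique solution of (\ref{Pp}) for $b=Ax$. In that case the two models agree on all these right-hand sides.

Let $u$ and $w$ be the best constants such that
$$u\|x\|_2\le\|Ax\|_2\le w\|x\|_2\qquad\text{whenever }\|x\|_0\le2t .$$
The \emph{restricted condition number} is $\gamma_{2t}(A)=w^2/u^2$, with value $\infty$ if $u=0$. It is finite exactly when (\ref{P0}) recovers all $t$-sparse vectors. After the best rescaling of $A$, the usual restricted isometry constant is $\delta_{2t}=(\gamma_{2t}-1)/(\gamma_{2t}+1)$.

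Chartrand \cite{Cha} showed that a small enough $p$ succeeds if $\delta_{2t+1}<1$. Foucart and Lai \cite{FL} gave a family of sufficient conditions, which includes $\gamma_{2t+2}-1<4(\sqrt2-1)(1+1/t)^{1/p-1/2}$. Sun \cite{Sun} reached the minimal order $2t$, with an exponent depending only on $\delta_{2t}$; see also \cite{WLZ}. Davies and Gribonval \cite{DG} treated the variant in which $w$ is replaced by the spectral norm of $A$, and constructed matrices on which (\ref{Pp}) fails. Their examples were matched by Cai and Zhang \cite{CZ} for $p=1$ and by Zhang and Li \cite{ZL} for $p<1$. In our notation, the sufficient condition of \cite{CZ,ZL} reads
\begin{equation}\label{ZLb}
\gamma_{2t}(A)<\Gamma_\infty(p):=1+\min_{s>0}\frac{1+(1+s)^{2/p}}{s}.
\end{equation}
This is optimal among conditions that do not depend on $t$. Taking $s=p/2$ shows that $\Gamma_\infty(p)\le1+2(1+e)/p$, so (\ref{ZLb}) only allows $p=O(1/\gamma_{2t})$.

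Peng, Yue and Li \cite{PYL} proved that, for every system, the solutions of (\ref{Pp}) solve (\ref{P0}) once $p$ is small enough. Wang, Yue and Peng \cite{WYP} then proposed an explicit range of such $p$, of the form
\begin{equation}\label{WYPb}
p<\frac{\ln(1+1/t)}{\ln\Big[\frac{\sqrt2+1}{2}\Big(\frac{(\lambda-1)(m-3)}{2}+\lambda+\sqrt{\frac12}\Big)\Big]},
\end{equation}
where $t$ is finally replaced by an upper estimate. Their argument works with $w^2/u^2$ in place of $\lambda$. At the end it passes to the ratio $\lambda$ of the extreme nonzero eigenvalues of $A^TA$. This passage is not valid (Example 1), so (\ref{WYPb}) should be read with $\lambda=\gamma_{2t}(A)$. It then suggests something that (\ref{ZLb}) does not see: at a given sparsity, $p$ need only be of order $1/\ln\gamma_{2t}$. We ask for the best possible condition in terms of $p$, $t$, $m$ and $\gamma_{2t}$.

Put $p_t=\max\{1/2,\,1-3/t\}$. For $0<p\le p_t$ we prove that the best condition is $\gamma_{2t}(A)<\Gamma(p,t,m)$, where
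\begin{equation}\label{Gam}
\Gamma(p,t,m)=1+\min_{j=1,\ldots,m-2t}\ \frac tj\Big[1+\Big(1+\frac jt\Big)^{2/p}\Big].
\end{equation}
Thus the real variable $s$ of (\ref{ZLb}) must be restricted to the values $j/t$. The effect is small when $pt$ and $m/t$ are large. For $p\le1/(t+1)$, however, the threshold is
$$\Gamma(p,t,m)=t(1+1/t)^{2/p}+t+1 .$$
This is exponential in $1/p$, at twice the rate allowed by (\ref{WYPb}) or by the condition of order $2t+2$ quoted from \cite{FL}. The matrices that attain (\ref{Gam}) are those of \cite{DG}. Our contribution is the matching lower bound on the restricted condition number of every matrix on which (\ref{Pp}) fails, together with the fact that this bound can be false when $1-p$ is a small multiple of $1/t$.

Section 2 recalls the null space constant and two known constructions. Section 3 bounds the null space constant, derives the threshold, and ends with two examples. Section 4 concludes.

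Throughout, $t\ge1$ and $m\ge2t+1$ are integers, all matrices are real, and $q=2/p$. We write $Ker(A)$ for the null space of $A$ and $1_S$ for the indicator vector of a set $S$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

\section{PRELIMINARIES}

Recovery by (\ref{Pp}) is decided by one number attached to the null space; see \cite{CG} for its general properties.

\begin{definition}
The null space constant $h(p,A,t)$ is the least $h\ge0$ such that $\|z_S\|_p^p\le h\|z_{S^C}\|_p^p$ for all $z\in Ker(A)$ and all $S$ with $|S|\le t$.
\end{definition}

\begin{theorem}[\cite{GN}]\label{NSP}
Let $0<p\le1$. Then $l_p$-minimization recovers all $t$-sparse vectors if and only if $h(p,A,t)<1$.
\end{theorem}

As in \cite{CZ,ZL}, we will write part of a null vector as an average of sparse vectors. Systematic sampling \cite{Mad} provides the averages that we need.

\begin{lemma}\label{samp}
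Let $\pi_1,\ldots,\pi_d\in[0,1]$ have sum $\nu$. There is a random set $S$ with $\mathbb P(i\in S)=\pi_i$ for all $i$ and $|S|\in\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$.
\end{lemma}
\begin{proof}
Divide $[0,\nu)$ into consecutive half-open intervals of lengths $\pi_i$. Take $\xi$ uniform in $[0,1)$, and put $i$ in $S$ when the $i$-th interval meets $\xi+\mathbb Z$.
\end{proof}

The next matrices are due to Davies and Gribonval \cite{DG}.

\begin{lemma}\label{DGm}
Let $1\le j\le m-2t$ and $0<\alpha\le1$. Let $z\in\R^m$ consist of $t$ entries $1$, then $t+j$ entries $\alpha$, then zeros. If the rows of $A$ form an orthonormal basis of $z^\perp$, then
$$\gamma_{2t}(A)=1+\frac tj(1+\alpha^{-2}),\qquad h(p,A,t)=\frac{t}{(t+j)\alpha^p}.$$
\end{lemma}
\begin{proof}
We have $\|Ax\|_2^2=\|x\|_2^2-\langle x,z\rangle^2/\|z\|_2^2$. On the vectors supported in a set $S$ of size $2t$, this form has extreme eigenvalues $1$ and $\|z_{S^C}\|_2^2/\|z\|_2^2$. Hence $w=1$ and $u^2=j\alpha^2/(t+(t+j)\alpha^2)$. The second formula holds because $z$ spans $Ker(A)$.
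\end{proof}

\section{MAIN CONTRIBUTION}

We need four lemmas. The first two serve for $p\le1/2$, and the other two for $p>1/2$. In Lemmas \ref{three}--\ref{second} we assume $\gamma_{2t}(A)\le\gamma$, where $5\le\gamma<\infty$. We put $\kappa=1/\gamma$ and rescale $A$ so that
\begin{equation}\label{rip}
\kappa\|x\|_2^2\le\|Ax\|_2^2\le\|x\|_2^2\qquad\text{whenever }\|x\|_0\le2t .
\end{equation}
We also fix a nonzero $z\in Ker(A)$. After permuting the columns of $A$ and changing their signs, we may assume $z_1\ge\cdots\ge z_m\ge0$. By (\ref{rip}), $z_{2t+1}>0$. We write
$$W=z_1^2+\cdots+z_t^2 .$$

The left side of the first inequality is affine in $v$. This will allow us to average over $v$ without loss.

\begin{lemma}\label{three}
Let $f,g,v$ have disjoint supports, and let any two of them have at most $2t$ nonzero entries together. Put $x=f+g+v$. If $\kappa\le\eta\le(1-\kappa)/2$, then
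\begin{equation}\label{threeq}
2\big\langle Ax,\ A\big((1-\eta)f+(1-2\eta)g\big)\big\rangle\ \ge\ \kappa\|x\|_2^2-\eta\|g\|_2^2-(1-\eta)\|v\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
The quadratic forms $Q_1(y)=\|y\|_2^2-\|Ay\|_2^2$ and $Q_2(y)=\|Ay\|_2^2-\kappa\|y\|_2^2$ are nonnegative on $2t$-sparse vectors. Expanding in $f,g,v$ gives the identity
\begin{align*}
\eta Q_1(\kappa x-g)+(1-\eta)Q_1(\kappa x-v)
={}&\frac{\eta-\kappa}{1-2\kappa}\,Q_1\big(\kappa f-(1-2\kappa)g\big)\\
&+\frac{1-\eta-\kappa}{1-2\kappa}\,Q_1\big(\kappa f-(1-2\kappa)v\big)+\kappa(1-\kappa)Q_1(g-v).
\end{align*}
Its right side is nonnegative. So is $\eta Q_2(x-g)+(1-\eta)Q_2(x-v)$. For any vector $y$,
$$Q_1(\kappa x-y)+Q_2(x-y)=(1-\kappa)\Big[\big\langle Ax,A((1+\kappa)x-2y)\big\rangle-\kappa\|x\|_2^2+\|y\|_2^2\Big].$$
Adding the two nonnegative quantities therefore gives
$$\big\langle Ax,A\big((1+\kappa)x-2\eta g-2(1-\eta)v\big)\big\rangle\ge\kappa\|x\|_2^2-\eta\|g\|_2^2-(1-\eta)\|v\|_2^2 .$$
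The left side of (\ref{threeq}) exceeds the left side here by $(1-\kappa-2\eta)\|Ax\|_2^2\ge0$.
\end{proof}

\begin{lemma}\label{first}
Let $\alpha=z_{2t+1}$ and $\nu=\alpha^{-1}\sum_{i>2t}z_i$, so that $1\le\nu\le m-2t$.

(a) If $\nu\ge t$, then $W/\alpha^2\le(\gamma-2)\nu^2/t$.

(b) If $\nu<t$, then $W/\alpha^2+t\le(\gamma-1)\nu$.
\end{lemma}
\begin{proof}
Write $\bar z=z_{\{1,\ldots,2t\}}$.

(a) Apply Lemma \ref{samp} to the numbers $tz_i/(\alpha\nu)$, $i>2t$, and put $v=(\alpha\nu/t)1_S$. Then $|S|=t$ and $\E v=z-\bar z$. Use Lemma \ref{three} with $f=z_{\{1,\ldots,t\}}$, $g=\bar z-f$ and $\eta=\kappa$. Since $\E Ax=Az=0$, the left side of (\ref{threeq}) has mean zero. Hence $0\ge\kappa W-(1-2\kappa)\alpha^2\nu^2/t$, which is the claim.

(b) Put
$$k=\lfloor\nu\rfloor+1\le t,\qquad B=\{2t-k+1,\ldots,2t\},\qquad \omega=\frac{k\kappa}{1-\kappa}.$$
Apply Lemma \ref{samp} to the numbers $z_i/\alpha$, $i>2t$, and put $v=\alpha1_S$ and $j=|S|$. Then $\E v=z-\bar z$ and $\E j=\nu$. Also $k/2\le k-1\le j\le k$. Given $S$, choose a uniformly random $j$-element subset $B'$ of $B$, and set
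$$g=z_{B'},\qquad f=\bar z-g,\qquad \eta=\frac{\omega}{j+\omega}.$$
The supports of $f,g,v$ have sizes $2t-j$, $j$, $j$. Since $\kappa\le1/5$,
$$\kappa\le\eta\le\frac{2\kappa}{1+\kappa}\le\frac{1-\kappa}2 .$$
So Lemma \ref{three} applies. Dividing (\ref{threeq}) by $1-\eta$ gives
$$2\Big\langle A(\bar z+v),A\Big(\bar z-\frac\omega jg\Big)\Big\rangle\ge\kappa\Big(1+\frac\omega j\Big)\big(\|\bar z\|_2^2+j\alpha^2\big)-\frac\omega j\|g\|_2^2-j\alpha^2 .$$
Averaging over $B'$ replaces $g/j$ by $z_B/k$, and $\|g\|_2^2/j$ by $\|z_B\|_2^2/k$. The second vector in the inner product then no longer depends on $S$. So the left side has mean zero when we average over $S$. Using $\E(1/j)\ge1/\nu$, we obtain
$$0\ge\kappa\Big(1+\frac\omega\nu\Big)\|\bar z\|_2^2-\frac\omega k\|z_B\|_2^2+\kappa\omega\alpha^2-(1-\kappa)\nu\alpha^2 .$$
For $t<i\le2t$ the coefficient of $z_i^2$ here is at least $\kappa(1+\omega/k)-\omega/k=0$. We may therefore lower all these $z_i$ to $\alpha$. The result is
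$$0\ge\Big(1+\frac\omega\nu\Big)\Big[\kappa(W+t\alpha^2)-(1-\kappa)\nu\alpha^2\Big],$$
which proves (b).
\end{proof}

For larger $p$, part (a) is too weak. We use instead the following variant of the averaging arguments of \cite{CZ,ZL}.

\begin{lemma}\label{second}
There are a number $\beta>0$ and numbers $0\le v_i\le z_i/\beta$, $t<i\le m$, whose sum $y$ satisfies
$$t<y\le m-t,\qquad \sum_iv_i^2\le y,\qquad W/\beta^2+t\le(\gamma-1)(y-t).$$
\end{lemma}
\begin{proof}
At least $t+1$ of the numbers $z_i$, $i>t$, are positive. So there is $\tau>0$ with $\sum_{i>t}\min\{z_i/\tau,1\}=t$. Let $g_i=\min\{z_i,\tau\}$ for $i>t$ and $g_i=0$ for $i\le t$. Put $f=z-g$ and $F=\|f\|_2^2\ge W$.

Apply Lemma \ref{samp} to the numbers $g_i/\tau$ and put $U=\tau1_S$. Then $|S|=t$, $\E U=g$, and $\|U\|_2^2=N:=t\tau^2$. Every $i>t$ with $f_i>0$ lies in $S$, so all linear combinations of $f$ and $U$ are $2t$-sparse. Moreover $\langle f,U\rangle\ge0$.

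Let $X=\|Af\|_2^2$, $V=\E\|A(U-g)\|_2^2$ and $D=N-V$. If $U'$ is an independent copy of $U$, then
$$V=\tfrac12\E\|A(U-U')\|_2^2\le\tfrac12\E\|U-U'\|_2^2=N-\|g\|_2^2 .$$
Thus $D\ge\|g\|_2^2>0$. Since $Ag=-Af$, for all real $c_1,c_2$ we have
$$\E\|A(c_1f+c_2U)\|_2^2=(c_1-c_2)^2X+c_2^2V .$$
The upper bound in (\ref{rip}) with $(c_1,c_2)=(D,-F)$ gives $(D+F)^2X+F^2V\le D^2F+F^2N$, that is, $X\le DF/(D+F)$. The lower bound with $(c_1,c_2)=(N,D)$ then gives
$$\kappa N(NF+D^2)\le V^2X+D^2V\le\frac{VD(NF+D^2)}{D+F}.$$
Hence $V>0$ and
\begin{equation}\label{VD}
\gamma V/N\ge1+W/D .
\end{equation}

Take $\beta=D/(t\tau)$ and $v_i=g_i/\beta$. Then $y=tN/D>t$ and $D=\beta^2y$. It follows that $\sum v_i^2=\|g\|_2^2/\beta^2\le y$, and the Cauchy--Schwarz inequality gives $y\le m-t$. Finally $V/N=1-t/y$, so multiplying (\ref{VD}) by $y$ gives $\gamma(y-t)\ge y+W/\beta^2$.
\end{proof}

H\"older's inequality gives $\sum v_i^p\ge y$ for these numbers, and that would lead back to (\ref{ZLb}). The next lemma gains a little more when $y$ is not an integer.

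\begin{lemma}\label{chord}
Let $1/2\le p<1$. Let $y=L+\theta$, where $L\ge3/(1-p)$ is an integer and $0\le\theta<1$. If $v_1,\ldots,v_d\ge0$ satisfy $\sum v_i=y$ and $\sum v_i^2\le y$, then
$$\Big(\sum_iv_i^p\Big)^q\ge(1-\theta)L^q+\theta(L+1)^q .$$
\end{lemma}
\begin{proof}
For real $s$ let $\psi(s)=\delta(1-\delta)$, where $\delta$ is the distance from $s$ to $\mathbb Z$. The function $\psi$ is even and $1$-periodic, and $\psi(s)\le|s|$. It is subadditive, since $\delta(1-\delta)$ is concave and increasing on $[0,1/2]$ and vanishes at $0$. Put $a=1-p$ and $c=\frac{11}{24}a(1+a)\le a$. We claim that
\begin{equation}\label{phi}
\phi(v):=v^p-(1+a)v+av^2\ \ge\ c\,\psi\big((1-v)^2\big)\qquad(v\ge0).
\end{equation}
For $v\ge1$ this follows from $\phi(1)=\phi'(1)=0$ and $\phi''(v)\ge a(1+a)$. For $v=0$ both sides vanish. For $v=1-\epsilon\in(0,1)$, the binomial series gives
$$\frac{\phi(v)}v=(1-\epsilon)^{-a}-1-a\epsilon\ge\frac{a(1+a)}2\epsilon^2\Big(1+\frac23\epsilon+\frac12\epsilon^2\Big)\ge c\,\epsilon^2(1+\epsilon).$$
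The last step is the inequality $1-3\epsilon+6\epsilon^2\ge0$. So $\phi(v)\ge c\,\epsilon^2(1-\epsilon^2)=c\,\psi(\epsilon^2)$, and (\ref{phi}) is proved.

Let $s=y-\sum v_i^2\ge0$. Then $\sum(1-v_i)^2+s=d-y$. By (\ref{phi}) and subadditivity,
$$\sum_iv_i^p=y+\sum_i\phi(v_i)+as\ge y+c\,\psi(d-y)=y+c\,\theta(1-\theta).$$
Consequently $(\sum v_i^p)^q\ge y^q+qcL^{q-1}\theta(1-\theta)$. On the other hand, the error formula for linear interpolation gives
$$(1-\theta)L^q+\theta(L+1)^q\le y^q+\tfrac12q(q-1)(L+1)^{q-2}\theta(1-\theta).$$
As $q-1=(1+a)/p$, it remains to check that $\frac{11}{12}paL\ge(1+1/L)^{q-2}$. The left side is at least $11/8$. Since $L\ge6$ and $q\le4$, the right side is at most $49/36<11/8$.
\end{proof}

We can now bound the null space constant. The result takes the place of Theorem 3 of \cite{WYP}. We write $s_+=\max\{s,0\}$.

\begin{theorem}\label{NSC}
Let $0<p\le p_t$ and $5\le\gamma<\infty$. Every matrix $A$ with $m$ columns and $\gamma_{2t}(A)\le\gamma$ satisfies
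$$h(p,A,t)\le h^\sharp:=\max_{j=1,\ldots,m-2t}\ \frac t{t+j}\Big(\frac{(\gamma-1)j}t-1\Big)_+^{p/2}.$$
If $h^\sharp\ge t/(t+1)$, then equality holds for one such matrix.
\end{theorem}
\begin{proof}
Suppose that $h(p,A,t)>h^\sharp$. Then some nonzero null vector $z$, ordered as above, has
$$\rho:=\sum_{i\le t}z_i^p\Big/\sum_{i>t}z_i^p>h^\sharp .$$
Put $C=t(\rho/t)^q$. The power mean inequality gives
\begin{equation}\label{head}
W\ge t^{1-q}\Big(\sum_{i\le t}z_i^p\Big)^q=C\Big(\sum_{i>t}z_i^p\Big)^q .
\end{equation}
Let $\Lambda$ be the function on $[0,m-2t]$ that equals $(t+j)^q$ at each integer $j$ and is affine between consecutive integers. We have
\begin{equation}\label{contra}
C\Lambda(\nu)+t>(\gamma-1)\nu\qquad(0\le\nu\le m-2t).
\end{equation}
Indeed, this is clear at $\nu=0$, it follows from $\rho>h^\sharp$ at the other integers, and both sides are affine in between.

\emph{Case 1: $p\le1/2$.} Take $\alpha$ and $\nu$ from Lemma \ref{first}, and write $\nu=J+\theta$ with $J=\lfloor\nu\rfloor\ge1$. The numbers $z_i/\alpha$, $i>2t$, lie in $[0,1]$ and have sum $\nu$. Under these constraints, the concave sum of their $p$-th powers is least at a vertex, where it equals $J+\theta^p$. Also $z_i\ge\alpha$ for $t<i\le2t$. So (\ref{head}) gives
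\begin{equation}\label{case1}
W/\alpha^2\ge C(t+J+\theta^p)^q\ge C(t+\nu)^q .
\end{equation}

Suppose first that $\nu\ge t$. Then $(t+\nu)/(2t)\ge\sqrt{\nu/t}\ge1$ and $q\ge4$. By (\ref{case1}), and by (\ref{contra}) at the point $t\le m-2t$,
$$W/\alpha^2\ge C(2t)^q\nu^2/t^2>(\gamma-2)\nu^2/t .$$
This contradicts Lemma \ref{first}(a).

Suppose next that $\nu<t$. Put $L=t+J\ge2$. The second derivative of $s\mapsto(L+s^p)^q$ on $(0,1]$ has the sign of
$$(2-p)\frac{s^p}{L+s^p}-(1-p)\le\frac{2-p}3-(1-p)\le0 .$$
So this function is concave on $[0,1]$, and $(L+\theta^p)^q\ge\Lambda(\nu)$. Now (\ref{case1}) and (\ref{contra}) give $W/\alpha^2+t>(\gamma-1)\nu$. This contradicts Lemma \ref{first}(b).

\emph{Case 2: $1/2<p\le1-3/t$.} Take $\beta$, $v_i$ and $y$ from Lemma \ref{second}. Since $\lfloor y\rfloor\ge t\ge3/(1-p)$, Lemma \ref{chord} and (\ref{head}) give
$$W/\beta^2\ge C\Big(\sum_iv_i^p\Big)^q\ge C\Lambda(y-t).$$
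By (\ref{contra}), $W/\beta^2+t>(\gamma-1)(y-t)$. This contradicts Lemma \ref{second}, and the bound is proved.

Finally, let $h^\sharp\ge t/(t+1)$ and let $j$ attain the maximum. Then $\alpha^{-2}:=(\gamma-1)j/t-1$ is at least $1$. The matrix of Lemma \ref{DGm} with these $j$ and $\alpha$ has $\gamma_{2t}(A)=\gamma$ and $h(p,A,t)=h^\sharp$.
\end{proof}

Comparing $h^\sharp$ with $1$ gives the threshold (\ref{Gam}).

\begin{theorem}\label{main}
Let $t\ge1$ and $m\ge2t+1$.

(a) Let $0<p\le p_t=\max\{1/2,1-3/t\}$. If $A$ has $m$ columns and $\gamma_{2t}(A)<\Gamma(p,t,m)$, then $l_p$-minimization recovers all $t$-sparse vectors.

(b) For every $0<p\le1$ there is a matrix $A\in\R^{(m-1)\times m}$ with orthonormal rows and $\gamma_{2t}(A)=\Gamma(p,t,m)$ for which $l_p$-minimization does not recover all $t$-sparse vectors.
\end{theorem}
\begin{proof}
(a) Since $\Gamma(p,t,m)\ge\Gamma_\infty(1)=3+2\sqrt2>5$, the number $\gamma=\max\{5,\gamma_{2t}(A)\}$ is less than $\Gamma(p,t,m)$. This says that $(\gamma-1)j/t-1<(1+j/t)^q$ for $1\le j\le m-2t$, that is, $h^\sharp<1$. Apply Theorems \ref{NSC} and \ref{NSP}.

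(b) In Lemma \ref{DGm}, take a minimizer $j$ of (\ref{Gam}) and $\alpha=(t/(t+j))^{1/p}$. Then $\gamma_{2t}(A)=\Gamma(p,t,m)$ and $h(p,A,t)=1$.
\end{proof}

For large $\gamma$ the threshold can be solved for $p$ in closed form, and the restriction $p\le p_t$ disappears.

\begin{corollary}\label{cor}
(a) If $0<p\le1/(t+1)$, then $\Gamma(p,t,m)=t(1+1/t)^{2/p}+t+1$.

(b) Let $17t+1\le\gamma<\infty$ and $0<p\le1$. Then $l_p$-minimization recovers all $t$-sparse vectors for every matrix with $m$ columns and $\gamma_{2t}(A)\le\gamma$ if and only if
$$p<p^\sharp(\gamma,t):=\frac{2\ln(1+1/t)}{\ln\big((\gamma-1)/t-1\big)}.$$
\end{corollary}
\begin{proof}
(a) The derivative of $(1+(1+s)^q)/s$ has the sign of $qs/(1+s)-1-(1+s)^{-q}$. For $s\ge1/t$ and $q\ge2(t+1)$ this is positive. So the minimum in (\ref{Gam}) is attained at $j=1$.

(b) The inequality $p<p^\sharp$ is equivalent to $\gamma<t(1+1/t)^{2/p}+t+1$. Since $(t+1)\ln(1+1/t)\le2\ln2$ and $(\gamma-1)/t-1\ge16$, we have $p^\sharp\le1/(t+1)\le p_t$. If $p<p^\sharp$, then part (a) and Theorem \ref{main}(a) give recovery. If $p\ge p^\sharp$, then the term $j=1$ shows that $\Gamma(p,t,m)\le\gamma$, and Theorem \ref{main}(b) gives failure.
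\end{proof}

For fixed $t$ and $m$, the right side of (\ref{WYPb}) with $\lambda=\gamma$ is asymptotic to $\ln(1+1/t)/\ln\gamma$ as $\gamma\to\infty$. Corollary \ref{cor} shows that, in this limit, it can be doubled and no more. The exact value does not depend on $m$.

One might expect Theorem \ref{main}(a) to hold for all $p\le1$. It does not, and the length $3/t$ of the excluded interval has the right order.

\begin{theorem}\label{window}
There are a constant $c>0$ and infinitely many $t$ with the following property. For all $1-c/t\le p\le1$ and $m\ge4t$, some $A\in\R^{(m-1)\times m}$ has $\gamma_{2t}(A)<\Gamma(p,t,m)$ and $h(p,A,t)=1$.
\end{theorem}
\begin{proof}
\emph{Step 1: the minimizing index.} Let $F_p(\ell)=(\ell+\ell^q)/(\ell-1)$ for $\ell>1$. Then $\Gamma:=\Gamma(p,t,m)$ is the minimum of $F_p(L/t)$ over the integers $t<L\le m-t$. The sublevel sets of $F_p$ are intervals, since its numerator is convex. The function $F_1(\ell)=\ell+2+2/(\ell-1)$ has a nondegenerate minimum at $1+\sqrt2$. So for $p$ near $1$, $F_p$ has a nondegenerate minimum at a point $\ell_p=1+\sqrt2+O(1-p)$.

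There are infinitely many $t$ for which the fractional part of $\sqrt2\,t$ is at least $3/4$. Take a large one, and put $L=\lceil(1+\sqrt2)t\rceil\le3t$. If $c$ is a small enough absolute constant, then $|t\ell_p-L|\le3/8$ for all $p\in[1-c/t,1]$. Taylor's formula at $\ell_p$ gives $F_p(L/t)<F_p((L\pm1)/t)$ for large $t$, uniformly in these $p$. Hence $\Gamma=F_p(L/t)$. Put $\alpha=(t/L)^{1/p}\le t/L$. As $L>(1+\sqrt2)t$,
\begin{equation}\label{reg}
t+L\alpha^2\le t+t^2/L<L-t .
\end{equation}

\emph{Step 2: a perturbation.} Let $z\in\R^{t+L}$ have a first block of $t$ entries $1$ and a second block of $L$ entries $\alpha$. For $i=1,2$, let $\Pi_i$ be the orthogonal projection onto the vectors that are supported in block $i$ and have sum zero. For $K>0$ and small $\epsilon>0$, the matrix
$$G=I-\frac{zz^T}{\|z\|_2^2}-\epsilon(K\Pi_1+\Pi_2)$$
is positive semidefinite, and $z$ spans its null space. Let $u^2$ and $w^2$ be the least and greatest eigenvalues of its principal submatrices of order $2t$. We expand them to first order in $\epsilon$, with $K$ fixed.

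At $\epsilon=0$ we have $u^2=1/\Gamma=(L-t)\alpha^2/(t+L\alpha^2)$. This eigenvalue occurs exactly for the index sets $S$ that contain the first block, and it is simple, with eigenvector $z_S$. For these sets $\Pi_1z_S=0$ and $z_S^T\Pi_2z_S/\|z_S\|_2^2=\alpha^2(L-t)/(L(1+\alpha^2))$. Therefore
$$u^2=\frac{1-\epsilon\mu_0}{\Gamma}+O(\epsilon^2),\qquad\mu_0=\frac{t+L\alpha^2}{L(1+\alpha^2)} .$$
Likewise $w^2=1-\epsilon\mu(K)+O(\epsilon^2)$, where $\mu(K)$ is the minimum of $x^T(K\Pi_1+\Pi_2)x$ over the $2t$-sparse unit vectors $x\perp z$.

By compactness, as $K\to\infty$, $\mu(K)$ tends to the minimum of $x^T\Pi_2x$ over those $x$ that are also constant on the first block. For such an $x$, let $s$ be the sum of its second block. Its entries in the first block then equal $-\alpha s/t$. If $s\ne0$, the second block has at most $t$ nonzero entries, so $1\ge(1+\alpha^2)s^2/t$. This inequality is also true if $s=0$. Hence, by (\ref{reg}),
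$$x^T\Pi_2x=1-\frac{\alpha^2s^2}t-\frac{s^2}L\ge\frac{L-t}{L(1+\alpha^2)}>\mu_0 .$$
Fix $K$ with $\mu(K)>\mu_0$. For small $\epsilon$ we then have $w^2/u^2<\Gamma$ and $u^2<1/2<w^2$. Extend $G$ to order $m$ by a diagonal block $\frac12I$, and write the result as $A^TA$ with $A\in\R^{(m-1)\times m}$. Then $\gamma_{2t}(A)=w^2/u^2<\Gamma$ and $h(p,A,t)=t/(L\alpha^p)=1$.
\end{proof}

We close with two examples. The first shows why the restricted condition number is needed, and the second shows the size of the gain.

\begin{example}\upshape
Let
$$A=\begin{pmatrix}4&7&-4\\8&-4&1\end{pmatrix},\qquad b=\begin{pmatrix}-4\\1\end{pmatrix}.$$
The null space is spanned by $(1,4,8)^T$, and the unique sparsest solution is $x^*=(0,0,1)^T$. Since $AA^T=81I$, we have $\lambda=1$. Theorem 4 of \cite{WYP} would then give recovery of $x^*$ for all $p<0.958$. But $x=(-1/8,-1/2,0)^T$ is also a solution, and at $p=2/3$ we have $\|x\|_p^p<0.89<\|x^*\|_p^p$. The step that fails is Lemma 1 of \cite{WYP}, which would give $u^2\ge81$. In fact $u^2=1$ and $\gamma_2(A)=81$, and Corollary \ref{cor} guarantees recovery for $p<2\ln2/\ln79\approx0.317$.

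More generally, the matrices of Theorem \ref{main}(b) have $\lambda=1$ and fail at any prescribed $p$. So no positive bound that depends only on $\lambda$, $t$ and the dimensions can be valid for all matrices with finite $\gamma_{2t}$.
\end{example}

\begin{example}\upshape
Let $t=10$, $p=0.01$ and $m\ge21$. The threshold in (\ref{ZLb}) is below $745$. The condition quoted from \cite{FL} allows about $2.2\times10^4$, for the larger quantity $\gamma_{22}$. The exact threshold for $\gamma_{20}$ is
$$10\cdot1.1^{200}+11\approx1.9\times10^9 .$$
At $p=1/2$ the gain is modest. There $\Gamma_\infty\approx13.04$, while the exact thresholds for $t=1$ and $t=2$ are $18$ and $105/8$.
\end{example}

\section{CONCLUSION}

For every sparsity $t$, every $m>2t$ and every $0<p\le\max\{1/2,1-3/t\}$, the least restricted condition number of a matrix on which $l_p$-minimization fails is $\Gamma(p,t,m)$. The factor $\ln(1+1/t)$ in the expression of Wang, Yue and Peng is thus the correct one for large $\gamma_{2t}$. In that range the best possible exponent is asymptotically twice theirs, once their $\lambda$ is replaced by $\gamma_{2t}$.

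We have not determined the threshold for $p_t<p\le1$. There it lies between $\Gamma_\infty(p)$ and $\Gamma(p,t,m)$. Theorem \ref{window} shows that it can be strictly below $\Gamma(p,t,m)$, so the matrices of Lemma \ref{DGm} do not suffice for an exact answer in that interval.

\end{document}
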